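# ARCING TO THE BOTTOM EDGE BY A GEOMETRIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman [1997] showed that two arcing algorithms, arc-u1 and arc-u2, drive the largest edge on the training set to its least possible value. He also identified this value with the best error that the base classifiers can guarantee under every reweighting. We derive all three statements from one elementary lemma. Its content is that the logarithm of the total weight falls, per unit of vote, by at least the geometric mean of the chosen classifier's accuracies before and after the step. This holds for steps of any size and has no remainder term.

## 1. Introduction

### 1.1 Background

An arcing algorithm, such as Adaboost (Freund and Schapire [1997]), repeatedly reweights a training set, picks a classifier that does well under the new weights, and gives it a vote. The edge at a training point is the fraction of the vote that is wrong there. The main result of Breiman [1997], his Theorems 7.1 and 7.2, is that arc-u1 and arc-u2 minimize the largest edge in the limit without being told the minimum. His Theorem 2.2 gives a minimax formula for that minimum.

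### 1.2 Earlier Proofs

Breiman uses three separate arguments. The formula comes from linear programming duality, and arc-u1 is handled by a Taylor expansion. For arc-u2 he improves an upper bound repeatedly by means of an implicitly defined function.

The first two statements now have short standard proofs by exponential weights. Freund and Schapire [1999] obtain the minimax theorem this way, and Freund, Grigas and Mazumder [2013] treat general step sizes through mirror descent. The bound in the latter paper has a remainder involving the squared steps. This suits arc-u1, but the steps of arc-u2 are not known in advance to be small.

Arc-u2 is better known through its close relative arc-gv (Breiman [1999]). Rudin, Schapire and Daubechies [2007] obtain a convergence rate for arc-gv, through several lemmas, from a recursion for a smoothed margin. The simplest earlier convergence argument we know of, which they also single out, is that of Meir and Rätsch [2003]. It concerns a variant of the algorithm. As we recall it, the target margin is forced to be monotone, so that it has a limit. A separately proved margin bound for fixed targets (see Rätsch and Warmuth [2005]) then shows that the limit is optimal.

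### 1.3 Our Study

We prove all three statements, for Breiman's original algorithms, without using any earlier result. Section 2 fixes notation, and Sections 3 and 4 contain the whole proof. Section 5 has two examples about its scope.

Two ideas are borrowed. The first is to compare the total weight with the weight of a single point (Littlestone and Warmuth [1994], Freund and Schapire [1997]). The second is that an algorithm which always beats a suboptimal target cannot settle short of the optimum. This underlies the arguments of Breiman and of Meir and Rätsch. What we add is the geometric mean inequality (3.3), which reduces the second idea to cancelling a common factor. We have not found it in earlier work, although the quantity it bounds appears, as an integral of tanh, in equation (4.2) of Rudin et al. [2007].

## 2. Framework and Edge

Let $\mathbf X$ be a set of $N$ labelled points, with any number of classes. Let $h_1,\dots,h_M$ be classifiers, and let $e_m\subseteq\mathbf X$ be the set on which $h_m$ is wrong. For non-negative votes $\mathbf c=\{c_m\}$ summing to one, put

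$$\mathrm{edge}(\mathbf c)(\mathbf x)=\sum_m c_m I(\mathbf x\in e_m),\qquad \mathrm{top}(\mathbf c)=\max_{\mathbf x}\ \mathrm{edge}(\mathbf c)(\mathbf x).$$

**Definition 2.1.** *The bottom edge is $\phi^*=\min_{\mathbf c}\mathrm{top}(\mathbf c)$. The weak learning error is $\psi=\max_Q\min_m Q(e_m)$, where $Q$ ranges over the probabilities on $\mathbf X$.*

Since $\min_m Q(e_m)\le E_Q\,\mathrm{edge}(\mathbf c)\le \mathrm{top}(\mathbf c)$ for every $Q$ and $\mathbf c$,

$$\psi\le\phi^*\le\mathrm{top}(\mathbf c). \tag{2.1}$$

Both algorithms begin with all votes zero. At step $k=1,2,\dots$ they do the following:

i) Take $Q_k(\mathbf x)$ proportional to the exponential of the total vote, so far, of the classifiers that are wrong at $\mathbf x$.

ii) Choose $m(k)$ to minimize $Q_k(e_m)$.

iii) Add $\Delta_k\ge0$ to the vote of $h_{m(k)}$.

They differ only in the choice of $\Delta_k$. Let $B_k=\sum_{j<k}\Delta_j$ be the total vote before step $k$. Let $\mathbf c^{(k)}$ be the votes at that time divided by $B_k$, and put $t_k=\mathrm{top}(\mathbf c^{(k)})$. While $B_k=0$, put $t_k=1$.

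We will show that $t_k\to\phi^*$. By continuity, each limit point $\mathbf c$ of the $\mathbf c^{(k)}$ then has $\mathrm{top}(\mathbf c)=\phi^*$. So for any probability $P$ on $\mathbf X$ we have $P(\mathrm{edge}(\mathbf c)>\phi)=0$ for all $\phi\ge\phi^*$, which is Breiman's form of the conclusion.

## 3. The Error Before and After a Step

Denote the errors of the $k$th chosen classifier, before and after the reweighting that it causes, by

$$\varepsilon_k=Q_k(e_{m(k)}),\qquad s_k=Q_{k+1}(e_{m(k)}).$$

By the definition of $\psi$ we have $\varepsilon_k\le\psi$. Put $T=\limsup t_k$ and $S=\limsup s_k$.

**Lemma 3.1.** *For any non-negative steps $\Delta_k$:*

*a) if $\Delta_k\to0$, then $S\le\psi$;*

*b) if $\sum_k\Delta_k=\infty$, then $(1-T)^2\ge(1-\psi)(1-S)$.*

proof: Before step $k$, give each point $\mathbf x$ the weight $e^{-v}$, where $v$ is the total vote of the classifiers that are *correct* at $\mathbf x$. The correct and wrong votes sum to $B_k$ at every point, so these weights are proportional to $Q_k$. Let $Z_k$ be their sum.

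Step $k$ multiplies the weights outside $e_{m(k)}$ by $e^{-\Delta_k}$ and changes no others. Hence $Z_{k+1}=e^{-d_k}Z_k$ with $d_k\ge0$, and

$$1-s_k=(1-\varepsilon_k)\,e^{d_k-\Delta_k}\ge(1-\psi)\,e^{-\Delta_k}. \tag{3.1}$$

This proves a).

For b), express the lost weight $Z_k-Z_{k+1}$ first as a fraction of $Z_k$ and then as a fraction of $Z_{k+1}$:

$$1-e^{-d_k}=(1-\varepsilon_k)(1-e^{-\Delta_k}),\qquad e^{d_k}-1=(1-s_k)(e^{\Delta_k}-1). \tag{3.2}$$

Multiply these equations, use $(1-e^{-u})(e^u-1)=4\sinh^2(u/2)$, and take square roots. With $\lambda=\sqrt{(1-\varepsilon_k)(1-s_k)}\le1$,

$$\sinh(d_k/2)=\lambda\sinh(\Delta_k/2)\ge\sinh(\lambda\Delta_k/2),$$

because $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$. Therefore

$$d_k\ge\Delta_k\sqrt{(1-\varepsilon_k)(1-s_k)}. \tag{3.3}$$

Now $Z_1=N$, and $Z_k$ is at least $e^{-(1-t_k)B_k}$, the weight of a point with the largest edge. So

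$$(1-t_k)B_k+\log N\ \ge\ \sum_{j<k}d_j\ \ge\ \sum_{j<k}\Delta_j\sqrt{(1-\psi)(1-s_j)}.$$

Divide by $B_k\to\infty$. The right side becomes a weighted average in which any fixed term has a vanishing share, so its lower limit is at least that of the terms. This gives $1-T\ge\sqrt{(1-\psi)(1-S)}$. ∎

## 4. Universal Arcing Algorithms and the Bottom Edge

**arc-u1 algorithm.** Use any steps $\Delta_k\ge0$ with $\Delta_k\to0$ and $\sum_k\Delta_k=\infty$.

**Theorem 4.1** (Breiman's Theorems 2.2 and 7.1). *The bottom edge $\phi^*$ equals $\psi$, and under arc-u1, $t_k\to\phi^*$.*

proof: Both parts of Lemma 3.1 apply, and together they give $(1-T)^2\ge(1-\psi)^2$, that is, $T\le\psi$. By (2.1), $\psi\le\phi^*\le t_k$ for every $k$. Both claims follow. ∎

**arc-u2 algorithm.** Fix $b$ with $\phi^*<b<1$, and use the steps

$$\Delta_k=\log\frac{s}{1-s}+\log\frac{1-\varepsilon_k}{\varepsilon_k},\qquad\text{where } s=\min(t_k,b).$$

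These are non-negative, since $\varepsilon_k\le\psi\le s$. They are finite unless some classifier makes no errors. In that trivial case the first step gives such a classifier the whole vote and attains $\phi^*=0$, so we set it aside.

Step $k$ multiplies the odds of $e_{m(k)}$ by $e^{\Delta_k}$. The step rule therefore says exactly that

$$s_k=\min(t_k,b).$$

**Theorem 4.2** (Breiman's Theorem 7.2). *Under arc-u2, $t_k\to\phi^*$.*

proof: We have $S=\min(T,b)$. If $\sum_k\Delta_k<\infty$, then $S\le\psi$ by Lemma 3.1 a). Otherwise, Lemma 3.1 b) gives

$$(1-S)^2\ge(1-T)^2\ge(1-\psi)(1-S),$$

and cancelling $1-S\ge1-b>0$ again gives $S\le\psi$. Since $b>\psi$, it follows that $T\le\psi$, and (2.1) finishes the proof. ∎

Comments: i) All that was used about the chosen classifiers is $\varepsilon_k\le\psi$. Exact minimization is unnecessary, and ties may be broken in any way.

ii) The lemma also covers arc-gv, where the cap $b$ is dropped and the step is truncated at $1$ instead. Then $s_k\le t_k$, with equality whenever $\Delta_k<1$. If the steps are summable, $T=S\le\psi$ by a). If not, we may assume $\psi<1$, so that $1-S\ge(1-\psi)/e>0$ by (3.1). The same cancellation gives $S\le\psi$, and then b) gives $T\le\psi$.

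iii) Adaboost is the rule $s_k=1/2$. For $0<\phi^*<1/2$ its steps are bounded away from zero, so b) gives $T\le1-\sqrt{(1-\phi^*)/2}$. At $\phi^*=.25$ this is $.39$, against $.37$ from formula (7.3) of Breiman [1997].

## 5. Two Examples

Neither example is needed for the proofs above.

**Example 1. The steps of arc-u2 can be summable.** Take $\mathbf X=\{1,2\}$, $e_1=\{1\}$, $e_2=\{2\}$ and $b=.9$. After two steps the votes are $\log9$ and $2\log9$.

Suppose the votes $u<v$ satisfy $v-u\le\log 9\le u$. Then $t_k=v/(u+v)<b$, and the next step adds $(v-u)+\log(v/u)$ to the smaller vote. The new difference between the votes is

$$\log(v/u)\le(v-u)/u<(v-u)/2.$$

So the supposition persists, and the differences and the steps shrink geometrically.

The proof of Theorem 7.2 in Breiman [1997] asserts that $E_P\exp\big(B_k(\mathrm{edge}(\mathbf c^{(k)})-\phi)\big)\to0$ for suitable $\phi$. This cannot happen when $B_k$ is bounded, as it is here. Lemma 3.1 a) supplies the missing case.

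**Example 2. The bound $b$ must be strict.** Breiman calls $b$ an upper bound for $\phi^*$, and we have read this as $b>\phi^*$. With $b=\phi^*$ the theorem is false. Take $\mathbf X=\{1,\dots,7\}$, $b=1/2$ and

$$e_1=\{1,2\},\qquad e_2=\{1,3,4\},\qquad e_3=\{2,5,6,7\}.$$

Arc-u2 first chooses $h_1$, after which the three errors are $1/2,\ 9/20,\ 11/20$. It next chooses $h_2$, after which they are $50/99,\ 1/2,\ 1/2$. Thus $\psi\ge1/2$. Equal votes on $h_2$ and $h_3$ give top $1/2$, so $\phi^*=1/2=b$.

Every later step is zero. But both classifiers that received votes are wrong at the point $1$, so $t_k=1$ for all $k$.

## 6. Remarks

For arc-u1 and the minimax formula alone, our proof is about as short as the usual one by exponential weights. The saving is in arc-u2, the hard case, which now follows from the same lemma in three lines. It needs no implicit function, iterated bound or remainder estimate. It also needs no monotone target and no separate margin theorem. The only analytic facts used are the convexity of $\sinh$ and the behavior of weighted averages.

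The geometric mean is what makes this possible. The familiar bound $d_k\ge\Delta_k(1-s_k)$, from Jensen's inequality, leads only to $T\le S$. That says arc-u2 meets its own target, whatever the target is. Inequality (3.3) also involves the accuracy before the step, which is at least $1-\psi$, and this forces the target to the optimum.
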